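# TRANSPOSE-FREE NEWTON–GMRES DOGLEG METHODS WITHOUT CONDITION-NUMBER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton–GMRES dogleg method needs no transposed Jacobian if the steepest-descent direction is replaced by its projection onto the Krylov subspace. The existing theory for this method assumes bounded condition numbers or a nonsingular limiting Jacobian. We remove these assumptions for unrestarted GMRES in exact arithmetic, considering runs that do not break down. For every continuously differentiable $F$, each limit point satisfies the $n$ equations $F^T(F')^jF=0$, $1\le j\le n$. These equations can have solutions that are not stationary points of $\|F\|$ and that survive perturbations of $F$. Our main result is that, for almost every smooth $F$ and every starting point, bounded iterates nevertheless converge to a stationary point. This requires forcing terms that become sufficiently small, as a standard adaptive choice ensures. It also requires that very short steps either follow the first leg of the dogleg curve or use randomly reduced radii; in the latter case the conclusion holds almost surely. Examples show that neither genericity nor the condition on the forcing terms can be dropped, and that the corresponding statement for backtracking is false.

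**Key words.** dogleg methods, trust-region methods, Newton–GMRES methods, matrix-free methods, singular Jacobians, generic convergence

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

We seek a root of

$$F(x)=0,\tag{1.1}$$

with $F:\mathbb R^n\to\mathbb R^n$ of class $C^1$. Write $J=F'$, $f=\frac12\|F\|^2$, and $g=\nabla f=J^TF$. A subscript $k$ denotes evaluation at the iterate $x_k$. An *inexact Newton method* [7] computes steps satisfying

$$\|F_k+J_ks_k^{\rm IN}\|\le\eta_k\|F_k\|\tag{1.2}$$

for *forcing terms* $\eta_k\in[0,1)$. A *Newton–GMRES method* finds $s_k^{\rm IN}$ in a Krylov subspace $\mathcal K_{m_k}(x_k)$, where

$$\mathcal K_m(x)=\operatorname{span}\{F(x),J(x)F(x),\dots,J(x)^{m-1}F(x)\}.$$

This takes only products of $J_k$ with vectors. In many large applications, products with $J_k^T$ are unavailable.

Far from a root, the iteration needs a globalization. *Backtracking* shortens $s_k^{\rm IN}$ until $\|F\|$ decreases sufficiently. Near a singular Jacobian, it can stall at a point where $g\ne0$ [15], [6], [16]. The *dogleg method* [15] prevents this by bending short steps toward $-g_k$. Computing $g_k$, however, takes a transposed product.

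Brown and Saad [3], [4] observed that the projection of $g_k$ onto the Krylov subspace can be read off from the Arnoldi relation. This gives a transpose-free dogleg method. Related subspace methods appear in [1] and [17]. Pawlowski, Simonis, Walker, and Shadid [14] proved that the limit points of a general inexact Newton dogleg method are stationary if its approximate gradients stay uniformly away from orthogonality with the true ones. For the Krylov projection, they verified this angle condition when the condition numbers of the $J_k$ are bounded [14, Cor. 2.3].

That hypothesis excludes the case that motivates trust regions. If a limiting Jacobian is nonsingular, backtracking already converges to a root [9]. If it is singular and nonzero, the condition numbers are unbounded. To our knowledge, it has remained open whether the transpose-free dogleg method keeps the advantage of the dogleg method in this case.

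There are reasons to expect that it does not. The vanishing of a gradient projected onto $\mathcal K_m$ imposes only $m$ equations on $n$ unknowns. Moreover, recent lower bounds show how little forward products reveal about a transpose [8], [12]. Fresh random search directions can restore convergence (cf. [11]), but this says nothing about the Krylov subspace itself.

Our goal is to show that the Krylov subspace is generically enough. There are two reasons. First, the stopping test (1.2) supplies the missing $n-m$ equations, because it forces the Arnoldi process to break down at a limit point. This leaves only isolated spurious points. Second, with small forcing terms, iterates can approach such a point only along the manifold on which breakdown occurs, and projected gradient steps cannot follow that manifold.

Section 2 states the method and gives the equations satisfied by its limit points. Section 3 contains the generic convergence theorem. Section 4 gives counterexamples and a comparison with backtracking, and section 5 summarizes the results and their limits.

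## 2. The general method.

Norms are Euclidean. Another inner-product norm, or a fixed right preconditioner, can be absorbed by a linear change of variables.

Let $\hat d_k$ be the orthogonal projection of $-g_k$ onto $\mathcal K_{m_k}(x_k)$. For $s$ in this subspace, $\langle\hat d_k,s\rangle=-\langle F_k,J_ks\rangle$. Hence (1.2) gives

$$\|\hat d_k\|\,\|s_k^{\rm IN}\|\ge(1-\eta_k)\|F_k\|^2,\tag{2.1}$$

and $\hat d_k\neq0$ whenever $F_k\ne0$. The approximate Cauchy point is

$$\hat s_k^{\rm CP}=\alpha_k\hat d_k,\qquad \alpha_k=\|\hat d_k\|^2/\|J_k\hat d_k\|^2\ge\|J_k\|^{-2}.$$

The dogleg curve $\Gamma_k$ has a first leg from $0$ to $\hat s_k^{\rm CP}$ and a second leg from $\hat s_k^{\rm CP}$ to $s_k^{\rm IN}$. Put

$$ared_k(s)=\|F_k\|-\|F(x_k+s)\|,\qquad pred_k(s)=\|F_k\|-\|F_k+J_ks\|.$$

A step $s$ is *acceptable* if $ared_k(s)\ge t\cdot pred_k(s)$.

**Algorithm TFDL.** Transpose-free dogleg method

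Fix $x_0$, $\eta_{\max}\in[0,1)$, $t\in(0,1)$, $0<\theta_{\min}<\theta_{\max}<1$, and $0<\delta_{\min}\le\delta_{\max}$. For $k=0,1,\dots$:

1. Find $\eta_k\in[0,\eta_{\max}]$, $m_k\le n$, and $s_k^{\rm IN}\in\mathcal K_{m_k}(x_k)$ satisfying (1.2).
2. Form $\hat d_k$ and $\hat s_k^{\rm CP}$.
3. (*Long steps.*) Try finitely many $s\in\Gamma_k$ with $\min\{\delta_{\min},\|s_k^{\rm IN}\|\}\le\|s\|\le\delta_{\max}$. If one is acceptable, call it $s_k$.
4. (*Short steps.*) Otherwise set $\delta=\delta_{\min}$. Repeat $\delta\leftarrow\theta\delta$, with $\theta\in[\theta_{\min},\theta_{\max}]$, until $s(\delta)$ is acceptable. Put $s_k=s(\delta)$.
5. Set $x_{k+1}=x_k+s_k$.

Steps 1–3 cover Algorithm INDL of [14] with Krylov projections and bounded radii. Step 4 continues where that algorithm stops. Without short steps, convergence to any point other than a root would be impossible. We consider two rules for them.

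- **Rule C** (Cauchy): $s(\delta)=\min\{1,\delta/\|\hat s_k^{\rm CP}\|\}\,\hat s_k^{\rm CP}$.
- **Rule D** (dogleg): $s(\delta)$ is the first point of $\Gamma_k$ of norm $\delta$, or $s_k^{\rm IN}$ if there is none.

The rules agree when $\delta\le\|\hat s_k^{\rm CP}\|$. A short step is *of Cauchy type* if it comes from Rule C, or from Rule D with $\delta\le\|\hat s_k^{\rm CP}\|$.

A *run* is an infinite sequence of iterates with every $F_k\ne0$. Thus, as in [14], we assume that step 1 can always be completed. This is automatic when $J_k$ is nonsingular.

The *grade* of $x$ is $\dim\mathcal K_n(x)$. We call $x$ *Krylov-stationary* if $g(x)\perp\mathcal K_n(x)$, that is,

$$F(x)^TJ(x)^jF(x)=0,\qquad j=1,\dots,n.\tag{2.2}$$

Equations of this form describe the stagnation of GMRES [18]. A Krylov-stationary point with $g(x)\neq0$ is a *phantom point*.

**THEOREM 2.1.** *Let $F$ be of class $C^1$, and let $x_*$ be a limit point of a run under either rule. Then $x_*$ is Krylov-stationary. It is a stationary point of $f$ if it has grade $n$, or if $J(x_*)$ and $J(x_*)^T$ have the same null space. If $J(x_*)$ is nonsingular, then $F(x_*)=0$ and $x_k\to x_*$.*

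*Remark 1.* The null spaces agree if $J(x_*)$ is normal or has a semidefinite symmetric part. So for gradient maps and monotone maps, every limit point is stationary.

*Remark 2.* The same null-space condition governs GMRES on singular linear systems [5]. It is the weakest condition on $J(x_*)$ alone that excludes phantom points, since (2.2) holds whenever $J(x)F(x)=0$.

*Proof.* For $0\le a\le\alpha_k$ we have $\|F_k+aJ_k\hat d_k\|^2\le\|F_k\|^2-a\|\hat d_k\|^2$. This and the convexity of the norm give

$$
pred_k(s)\ge
\begin{cases}
\|\hat d_k\|\,\|s\|/(2\|F_k\|)&\text{on the first leg},\\
\min\{pred_k(\hat s_k^{\rm CP}),(1-\eta_{\max})\|F_k\|\}&\text{on the second leg}.
\end{cases}\tag{2.3}
$$

An unacceptable step on the first leg therefore satisfies

$$\frac{(1-t)\|\hat d_k\|\,\|s\|}{2\|F_k\|}<\|F(x_k+s)-F_k-J_ks\|.\tag{2.4}$$

In particular, step 4 terminates. Let $\ell_k$ be the infimum of the lengths of such unacceptable steps, with $\ell_k=\infty$ if there are none. The radius preceding the accepted one is either $\delta_{\min}$ or a rejected radius. Hence a step of Cauchy type satisfies

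$$\|s_k\|\ge\theta_{\min}\min\{\delta_{\min},\|\hat s_k^{\rm CP}\|,\ell_k\}.\tag{2.5}$$

Roots are stationary, so suppose that $F(x_*)\ne0$. We claim that

$$\hat d_k\to0\quad\text{along every subsequence with }x_k\to x_*.\tag{2.6}$$

Otherwise $\|\hat d_k\|$ is bounded away from zero on such a subsequence. So are $\|\hat s_k^{\rm CP}\|$, then $\|s_k^{\rm IN}\|$ by (2.1), and $\ell_k$ by (2.4) and the continuity of $J$. By step 3, (2.3), and (2.5), so is $pred_k(s_k)$. This is impossible, because $t\sum_k pred_k(s_k)\le\|F_0\|$. Thus (2.6) holds, and Lemma 2.2 below shows that $x_*$ is Krylov-stationary.

Put $b=F(x_*)$, $A=J(x_*)$, and $\mathcal K=\mathcal K_n(x_*)$. If the grade is $n$, then $g(x_*)=0$. In general, (2.2) says that $\mathcal K$ is the orthogonal sum of $\operatorname{span}\{b\}$ and $A\mathcal K$. Therefore $\mathcal K$ contains a null vector $\nu\ne0$ of $A$. If also $A^T\nu=0$, then $\nu\perp A\mathcal K$. In that case $\nu$ is a multiple of $b$, and $A^Tb=0$.

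Finally, let $J(x_*)$ be nonsingular. The preceding paragraph shows that $F(x_*)=0$, so $\|F_k\|\to0$. Choose a ball about $x_*$ on which $J^{-1}$ is bounded and $\|x-x_*\|\le C\|F(x)\|$. Every step has $\|J_ks_k\|\le2\|F_k\|$. If $x_k$ is in the ball, it follows that $\|x_{k+1}-x_*\|=O(\|F_k\|)$. Hence the iterates eventually stay in the ball and converge to $x_*$. □

The next lemma is where the stopping test enters. It does not depend on how steps are selected.

**LEMMA 2.2.** *Let $z_j\to x_*$, where $F(x_*)\ne0$ and $x_*$ has grade $r$. Suppose that $\mathcal K_{m_j}(z_j)$, with $m_j\le n$, contains an inexact Newton step with a fixed forcing term $\eta<1$. Suppose also that the projection of $g(z_j)$ onto this subspace tends to zero. Then $m_j\ge r$ for all large $j$, and $x_*$ is Krylov-stationary.*

*Proof.* Consider any subsequence on which $m_j=m$ is constant. Put $b=F(x_*)$ and $A=J(x_*)$. Pairing $g(z_j)$ with the vectors that span $\mathcal K_m(z_j)$ and taking limits gives $b^TA^ib=0$ for $1\le i\le m$.

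If $m<r$, then $Ab,\dots,A^mb$ are independent. The projection of $F(z_j)$ onto $J(z_j)\mathcal K_m(z_j)$ then converges to the projection of $b$ onto their span, which is zero. But the inexact Newton condition makes its norm at least $\sqrt{1-\eta^2}\,\|F(z_j)\|$. Hence $m\ge r$, and $g(x_*)$ is orthogonal to $\mathcal K_m(x_*)=\mathcal K_n(x_*)$. □

## 3. Generic systems.

Perturbing $F$ does not remove phantom points, as section 4.2 shows. We must instead prove that the iteration passes them.

### 3.1. The convergence theorem.

Fix $r\in\{1,\dots,n\}$. When $b,Ab,\dots,A^{r-1}b$ are independent, let $\Pi(b,A)$ be the orthogonal projector onto their span, and define

$$u(b,A)=\Pi(b,A)A^Tb,\qquad v(b,A)=(I-\Pi(b,A))A^rb.\tag{3.1}$$

We write $\Pi(x)$, $u(x)$, and $v(x)$ for the values at $(F(x),J(x))$. Thus $u$ is the projected gradient, and $v=0$ means that the Arnoldi process breaks down at step $r$. The Krylov-stationary points of grade $r$ are the common zeros of $u$ and $v$.

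Let $F$ be of class $C^2$, and let $x_*$ be such a point. We use the notation

$$b=F(x_*),\quad A=J(x_*),\quad g_*=A^Tb,\quad \mathcal K=\mathcal K_r(x_*),\quad \Pi=\Pi(x_*),$$

$$U=u'(x_*),\qquad V=v'(x_*).$$

Differentiating $(I-\Pi(x))u(x)=0$ and $\Pi(x)v(x)=0$ shows that $U$ maps into $\mathcal K$ and $V$ maps into $\mathcal K^\perp$. If $\Pi+V$ is nonsingular, put

$$\Lambda=(\Pi+V)^{-1}|_{\mathcal K},\qquad B=U\Lambda:\mathcal K\to\mathcal K.$$

Then $\Lambda$ parametrizes the tangent space of the breakdown manifold $\{v=0\}$, and $B$ is the derivative of $u$ along it.

We call a $C^2$ map $F$ *regular* if the following conditions hold.

- **(a)** $J$ is nonsingular at every root. Among Krylov-stationary points that are not roots, no two have the same value of $\|F\|$.
- **(b)** At each Krylov-stationary point that is not a root, $U+V$ is nonsingular.

At each such point of grade $r<n$, we also require:

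- **(c)** No $A$-invariant subspace properly containing $\mathcal K$ is orthogonal to $g_*$.
- **(d)** $\Pi+V$ is nonsingular, and no nonzero $B$-invariant subspace $Y\subseteq\mathcal K$ has $\Lambda Y\perp g_*$.
- **(e)** $V\nu\ne0$ for every nonzero null vector $\nu$ of $A$.

Conditions (c) and (d) are observability conditions in the sense of linear control theory. By (c), $g_*\ne0$. Hence the phantom points of a regular map are exactly its Krylov-stationary points of grades $1,\dots,n-1$.

**THEOREM 3.1.** *If $F$ is of class $C^3$, then $F+P$ is regular for Lebesgue almost every polynomial map $P:\mathbb R^n\to\mathbb R^n$ of degree at most three. The same holds with any larger bound on the degree.*

This is the meaning of "almost every" in this paper; it is the notion of prevalence in [13]. In particular, almost every polynomial system of a given degree at least three is regular.

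We say that Rule D is *randomized* if the factors $\theta$ are independent and uniform on $[\theta_{\min},\theta_{\max}]$, and no other choice depends on future factors. This interval may be arbitrarily short.

**THEOREM 3.2.** *Let $F$ be regular, and fix the parameters of Algorithm TFDL.*

1. *Every bounded set contains only finitely many Krylov-stationary points. Under either rule, every run either converges or has $\|x_k\|\to\infty$.*
2. *For every bounded set $\Omega$ there is an $\eta_\Omega>0$ with the following property, for every starting point. Under Rule C, no run with $\limsup\eta_k<\eta_\Omega$ converges to a phantom point in $\Omega$. Under randomized Rule D, such a run occurs with probability zero.*

The threshold need not be known if one uses "Choice 1" of Eisenstat and Walker [10], which is the adaptive choice tested in [14]:

$$\eta_{k+1}=\min\left\{\eta_{\max},\frac{|ared_k(s_k)-pred_k(s_k)|}{\|F_k\|}\right\}.\tag{3.2}$$

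We allow the usual safeguard, which may raise $\eta_{k+1}$ to $\eta_k^{\gamma}$, where $\gamma=(1+\sqrt5)/2$.

**COROLLARY 3.3.** *Let $F$ be regular, and use (3.2). Under Rule C, every bounded run converges to a stationary point of $f$. The limit is a root if $m_k<n$ for infinitely many $k$. Under randomized Rule D, these statements hold almost surely.*

*Proof.* The run converges by Theorem 3.2. Suppose that its limit is not a root. Then the quotient in (3.2) tends to zero. Thus $L=\limsup\eta_k$ satisfies $L\le L^\gamma$ and $L<1$, so $L=0$. Apply Theorem 3.2 to balls of integer radius. With Theorem 2.1, it shows that the limit is stationary and therefore has grade $n$. By (2.6) and Lemma 2.2, $m_k=n$ for all large $k$. □

One extra forward product per iteration, always with the same vector, removes the restrictions on forcing terms and short steps.

**COROLLARY 3.4.** *Let $F$ be regular. For almost every $e\in\mathbb R^n$ the following holds. If $\hat d_k$ is the projection of $-g_k$ onto $\mathcal K_{m_k}(x_k)+\operatorname{span}\{e\}$, then every bounded run converges to a stationary point, under either rule and for all admissible forcing terms and factors $\theta$.*

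*Proof.* Estimates (2.1) and (2.3)–(2.6) are unchanged, and so are the proofs of Theorem 2.1 and of part 1 of Theorem 3.2. By (2.6), the limit also satisfies $\langle g(x_*),e\rangle=0$. There are only countably many phantom points, so almost every $e$ violates this equation at all of them. □

### 3.2. Behavior near a phantom point.

Let $x_*$ be a phantom point of grade $r$ of a regular map. For a pair $(x,m)$ with $m\le n$, let $\hat d(x,m)$ be the projection of $-g(x)$ onto $\mathcal K_m(x)$. For $0<\varepsilon<1$, call the pair *$\varepsilon$-stalled* if

$$\|x-x_*\|\le\varepsilon,\qquad\|\hat d(x,m)\|\le\varepsilon,$$

and $\mathcal K_m(x)$ contains an inexact Newton step with forcing term $\varepsilon$. By (2.1), such a pair has $x\ne x_*$.

**LEMMA 3.5.** *There are a constant $c>0$ and a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that for small $\varepsilon$ every $\varepsilon$-stalled pair has $m\ge r$ and*

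$$\|V(x-x_*)\|\le\omega(\varepsilon)\|x-x_*\|,\qquad \|\hat d(x,m)\|\ge\|u(x)\|\ge c\|x-x_*\|.\tag{3.3}$$

*Proof.* Lemma 2.2 gives $m\ge r$, and hence $\Pi(x)\hat d(x,m)=-u(x)$. Since $U+V$ is nonsingular, the second estimate in (3.3) follows from the first.

Suppose that the first fails. Then there is a sequence of stalled pairs with $\varepsilon\to0$, with $m$ constant, and with

$$\|x-x_*\|=O(\|v(x)\|).\tag{3.4}$$

We suppress the sequence index and write $J=J(x)$ and $F=F(x)$. We may assume that $w=v(x)/\|v(x)\|$ converges to a unit vector $w_*\in\mathcal K^\perp$.

By (3.1), $v(x)=\chi_x(J)F$ for a monic polynomial $\chi_x$ of degree $r$ whose coefficients are $C^1$ functions of $x$. At $x_*$, equations (2.2) give

$$\chi_{x_*}(0)\|b\|^2=\langle b,\chi_{x_*}(A)b\rangle=0.$$

Together with (3.4), this yields

$$|\chi_x(0)|=O(\|v(x)\|).\tag{3.5}$$

For $0\le i<m-r$, the vector $J^iw$ belongs to $\mathcal K_m(x)$. Since $\hat d(x,m)\to0$, it follows that $g_*\perp A^iw_*$ for these $i$.

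We claim that $w_*,Aw_*,\dots,A^{m-r}w_*$ are independent modulo $\mathcal K$. Otherwise, let $A^jw_*$ be the first of them that depends on its predecessors modulo $\mathcal K$. Then $1\le j\le m-r$, and

$$\mathcal K+\operatorname{span}\{w_*,\dots,A^{j-1}w_*\}$$

is $A$-invariant, properly contains $\mathcal K$, and is orthogonal to $g_*$. This contradicts (c). Consequently the vectors

$$F,\ JF,\ \dots,\ J^{r-1}F,\qquad w,\ Jw,\ \dots,\ J^{m-r}w\tag{3.6}$$

converge to an independent family.

The residual of the inexact Newton step is $p(J)F$, where $\deg p\le m$ and $p(0)=1$. Divide $p$ by $\chi_x$ to get $p=p_0+p_1\chi_x$, with $\deg p_0<r$ and $\deg p_1\le m-r$. Then

$$p(J)F=p_0(J)F+\|v(x)\|\,p_1(J)w.$$

This residual tends to zero, so its coefficients in the family (3.6) tend to zero. In particular, $p_0(0)\to0$ and $\|v(x)\|\,p_1(0)\to0$. By (3.5),

$$1=p_0(0)+p_1(0)\chi_x(0)\to0,$$

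which is a contradiction. □

**LEMMA 3.6.** *Given $a_{\min}>0$, the following holds for all sufficiently small $\varepsilon$. There are no $\varepsilon$-stalled pairs $(z_0,m_0),\dots,(z_r,m_r)$ with*

$$z_{i+1}=z_i+a_i\hat d(z_i,m_i),\qquad a_i\ge a_{\min},\qquad 0\le i<r.$$

*Proof.* Suppose that such chains exist along a sequence $\varepsilon\to0$. Put

$$h_i=z_i-x_*,\qquad y_i=\Pi h_i,\qquad s_i=h_{i+1}-h_i.$$

Since $h_i=(\Pi+V)^{-1}(y_i+Vh_i)$, Lemma 3.5 gives

$$h_i=\Lambda y_i+o(\|h_i\|),\qquad u(z_i)=By_i+o(\|h_i\|).\tag{3.7}$$

In particular, $\|y_i\|$ and $\|h_i\|$ are comparable. By (3.3), $\|s_i\|\ge ca_i\|h_i\|$. So $\|h_i\|$, $a_i\|h_i\|$, and $\|h_{i+1}\|$ are all $O(\|s_i\|)$.

We have $\Pi(z_i)s_i=-a_iu(z_i)$ and $\Pi(z_i)\to\Pi$. Combining these facts with (3.7) gives

$$y_{i+1}-y_i=-a_iBy_i+o(\|s_i\|),\qquad s_i=-a_i\Lambda By_i+o(\|s_i\|).\tag{3.8}$$

Thus $\|s_i\|$ is comparable to $a_i\|y_i\|$.

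Pass to a subsequence on which $y_i/\|y_i\|\to\bar y_i$ for $i\le r$ and $1/a_i\to\tau_i$ for $i<r$. Because $s_i$ is a multiple of a projected gradient,

$$|\langle g(z_i),s_i\rangle|=\|\hat d(z_i,m_i)\|\,\|s_i\|=o(\|s_i\|).$$

Dividing (3.8) by $a_i\|y_i\|$, we obtain, for $0\le i<r$,

$$\langle g_*,\Lambda B\bar y_i\rangle=0,\qquad \frac{y_{i+1}}{a_i\|y_i\|}\to(\tau_iI-B)\bar y_i.\tag{3.9}$$

If $(\tau_iI-B)\bar y_i=0$ for some $i<r$, let $Y=\operatorname{span}\{\bar y_i\}$. Otherwise each $\bar y_{i+1}$ is a nonzero multiple of $(\tau_iI-B)\bar y_i$, and we let

$$Y=\operatorname{span}\{\bar y_0,\dots,\bar y_{r-1}\}=\operatorname{span}\{\bar y_0,B\bar y_0,\dots,B^{r-1}\bar y_0\}.$$

In both cases $Y$ is nonzero and $B$-invariant; in the second this follows from the Cayley–Hamilton theorem. The map $B=(U+V)\Lambda$ is nonsingular, so $BY=Y$. Now (3.9) gives $\Lambda Y\perp g_*$, contrary to (d). □

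### 3.3. Proof of Theorem 3.2.

*Part 1.* The Krylov-stationary points form a closed set, so for the first assertion it suffices to show that they are isolated. Near a root, $J$ is nonsingular. Every nearby Krylov-stationary point is then a root, by the proof of Theorem 2.1, and the root is isolated.

Suppose next that Krylov-stationary points $z_j\ne x_*$ converge to a point $x_*$ of grade $r\ge1$. Then $u(z_j)=0$. By (b), $v(z_j)\ne0$ for large $j$, so $r<n$. Let $w_*\in\mathcal K^\perp$ be a limit of $v(z_j)/\|v(z_j)\|$. Since $g(z_j)\perp J(z_j)^iv(z_j)$ for all $i\ge0$, we get $g_*\perp A^iw_*$ for all $i\ge0$. This contradicts (c).

Now let a run have a limit point $x_*$. If $x_*$ is a root, the run converges by Theorem 2.1. Otherwise all limit points are Krylov-stationary and have the same positive value of $\|F\|$. By (a), $x_*$ is the only one. Since steps have length at most $\delta_{\max}$, infinitely many exits from the unit ball about $x_*$ would produce a second limit point. Hence the run is bounded and converges to $x_*$.

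*Part 2.* By part 1, it suffices to treat one phantom point $x_*$, of grade $r$. Consider a run converging to it. Then $s_k\to0$, and $\hat d_k\to0$ by (2.6). Thus $\|s_k^{\rm IN}\|\to\infty$ by (2.1), and all late steps are short.

Since $J$ is Lipschitz on bounded sets, (2.4) and (2.5) show that every late step of Cauchy type has the form

$$s_k=a_k\hat d_k,\qquad a_k\ge a_{\min}>0.$$

Here $a_{\min}$ depends only on $F$, $x_*$, and the parameters. Choose $\varepsilon$ small enough for Lemmas 3.5 and 3.6. If $\limsup\eta_k<\varepsilon$, then every late pair $(x_k,m_k)$ is $\varepsilon$-stalled. So there cannot be $r$ consecutive late steps of Cauchy type. This proves the assertion for Rule C.

For Rule D, we show that a step of the other kind requires the radius to hit a narrow interval. Below, $C_1$ and $C_2$ are independent of $k$ and $\varepsilon$, and $\omega=\omega(\varepsilon)$. A late step that is not of Cauchy type satisfies

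$$\|s_k\|>\|\hat s_k^{\rm CP}\|\ge c\|x_k-x_*\|/\|J_k\|^2.$$

Applying (3.3) at $x_k$ and $x_{k+1}$ gives $\|Vs_k\|\le C_1\omega\|s_k\|$. The accepted radius therefore lies in

$$\Delta_k=\{\delta:\ \|\hat s_k^{\rm CP}\|<\delta\le\delta_{\min},\ \ \|Vs(\delta)\|\le C_1\omega\delta\}.$$

Define $\Delta_k$ by this formula at every $\varepsilon$-stalled iteration, whether or not the iterates converge, and let it be empty at all other iterations. It is determined before the factors of iteration $k$ are drawn.

Suppose that $\Delta_k$ is nonempty. Then $\|\hat s_k^{\rm CP}\|<\delta_{\min}$, so by (2.1) the second leg has length at least a constant times $1/\varepsilon$. On the other hand, $\|J_k(s_k^{\rm IN}-\hat s_k^{\rm CP})\|\le2\|F_k\|$. The unit vector $e$ along the second leg thus satisfies $\|Ae\|=O(\varepsilon)$. By (e), $\|Ve\|$ is bounded away from zero for small $\varepsilon$. For $\delta<\delta'$ in $\Delta_k$, it follows that

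$$\delta'-\delta\le\|s(\delta')-s(\delta)\|=\frac{\|V(s(\delta')-s(\delta))\|}{\|Ve\|}\le C_2\omega\delta'.$$

Hence $\Delta_k\subseteq[(1-C_2\omega)\bar\delta,\bar\delta]$, where $\bar\delta=\sup\Delta_k$.

Take $\varepsilon$ so small that $C_2\omega\le1/2$. A reduction can then land in $\Delta_k$ only from a radius in $[\bar\delta/2,\bar\delta/\theta_{\min}]$. The number of radii visited in that interval is bounded in terms of $\theta_{\min}$ and $\theta_{\max}$. From each of them, the probability of landing in $\Delta_k$ is at most $2C_2\omega/(\theta_{\max}-\theta_{\min})$. After decreasing $\varepsilon$ once more, the conditional probability that iteration $k$ hits $\Delta_k$, given the past, is at most $1/2$.

Divide the iterations into consecutive blocks of length $r$. Each block has conditional probability at least $2^{-r}$ of containing no hit. Almost surely, infinitely many blocks contain none. In a run converging to $x_*$ with $\limsup\eta_k<\varepsilon$, a late block without a hit consists of $r$ steps of Cauchy type. We have shown this to be impossible, so such runs have probability zero. □

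### 3.4. Proof of Theorem 3.1.

We use the standard parametric transversality argument (cf. [13]) and two facts about semialgebraic sets [2]. Each is a finite union of smooth submanifolds. Also, a semialgebraic subset with empty interior in a semialgebraic manifold has smaller dimension than that manifold.

*Step 1: Krylov-stationarity has codimension $n$.* Let $\Psi=u+v$ as in (3.1). Since $u\perp v$, its zero set $\Sigma_r$ consists of the Krylov-stationary pairs $(b,A)$ of grade $r$. Fix such a pair, and let $L$ be the derivative of $\Psi$ with respect to $A$.

Choose $q\in\mathcal K$ with $\langle q,A^ib\rangle=0$ for $i<r-1$ and $\langle q,A^{r-1}b\rangle=1$. Then

$$L(by^T)=\|b\|^2\Pi y\quad(y\in\mathbb R^n),\qquad L(wq^T)=w\quad(w\in\mathcal K^\perp).\tag{3.10}$$

Indeed, adding a small multiple of $by^T$ to $A$ leaves $\mathcal K$ invariant and changes only $u$. Adding $wq^T$ leaves $b,\dots,A^{r-1}b$ and $A^Tb$ unchanged, and adds $w$ to $A^rb$. By (3.10), $L$ is onto. So $\Sigma_r$ is a manifold of codimension $n$.

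*Step 2: conditions (b)–(e) hold densely.* Let $r<n$. We may change $A$ arbitrarily on $\mathcal K^\perp$ without leaving $\Sigma_r$. Such changes give arbitrary values to $g_*\in\mathcal K^\perp$ and to $\tilde A=(I-\Pi)A|_{\mathcal K^\perp}$. On a dense subset of $\Sigma_r$, therefore, $\tilde A$ is nonsingular and $g_*$ is a cyclic vector for $\tilde A^T$. At such a pair (c) holds, and the null space of $A$ is spanned by a unit vector $\nu\in\mathcal K$.

Fix such a pair, and let the symmetric bilinear map $H$ stand for $F''(x_*)$. Then

$$(U+V)h=\partial_b\Psi\,(Ah)+L(H(h,\cdot)).$$

Conditions (b), (d), and (e) say that certain rational functions of $H$ do not vanish. For (d), this is because the subspace condition is equivalent to the independence of the functionals $y\mapsto\langle g_*,\Lambda B^iy\rangle$, $0\le i<r$. It is therefore enough to find one $H$ satisfying all three conditions.

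Given a linear map $W:\mathbb R^n\to\mathcal K^\perp$, put $w_0=(I-\Pi)L(W)$. By (3.10), adding

$$\langle q,h'\rangle Wh+\langle q,h\rangle Wh'-\langle q,h\rangle\langle q,h'\rangle w_0$$

to $H(h,h')$ adds exactly $W$ to $V$. We can thus arrange that $V=I-\Pi-g_*\nu^T$. Since $g_*\perp\nu$, this gives

$$(\Pi+V)^{-1}=I+g_*\nu^T,\qquad V\nu=-g_*\neq0,\qquad\langle g_*,\Lambda y\rangle=\|g_*\|^2\langle\nu,y\rangle.$$

Now choose a symmetric $S=\Pi S\Pi$ that is nonsingular on $\mathcal K$ and has $\nu$ as a cyclic vector there. By (3.10), adding $\tau\langle Sh,h'\rangle b/\|b\|^2$ to $H(h,h')$ adds $\tau S$ to $U$ and leaves $V$ unchanged. As $\tau\to\infty$, we have $B/\tau\to S|_{\mathcal K}$. For large $\tau$, condition (d) holds and $B$ is nonsingular, which gives (b).

When $r=n$, only (b) is needed, and the last perturbation with $S=I$ suffices.

*Step 3: the dimension count.* By Steps 1 and 2, the triples $(b,A,H)$ with $(b,A)\in\Sigma_r$ that violate one of the required conditions form a semialgebraic set of codimension at least $n+1$. So do the triples with $b=0$ and $\det A=0$.

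Let $\mathcal P$ be the space of polynomial perturbations. The map taking $(x,P)$ to the value and first two derivatives of $F+P$ at $x$ is a $C^1$ submersion. The preimage of the exceptional triples is therefore a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero.

It remains to separate the values of $\|F\|$. Cubic polynomials interpolate arbitrary values and first derivatives at two distinct points. Since $\Sigma_r$ is invariant under scaling of $b$, the subset of $\Sigma_r\times\Sigma_{r'}$ on which $\|b\|=\|b'\|$ has codimension $2n+1$. The same argument, with $x$ replaced by a pair of distinct points, completes the proof. □

## 4. Examples.

All three examples use the map

$$F(\xi,\zeta)=\begin{pmatrix}G(\xi,\zeta)\\ M\zeta\end{pmatrix},\qquad G=\xi^3+3\xi\zeta^2-3\xi+4\zeta+M^2+7,\tag{4.1}$$

where $M\ge1$. It has exactly one root, and the level sets of $\|F\|$ are bounded. Its Jacobian is singular exactly on the unit circle. There $G\ge M^2+1$ and $G_\zeta\ge1$, so

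$$f_\zeta=GG_\zeta+M^2\zeta\ge1.$$

Thus *the root is the only stationary point of $f$.* The point $p=(1,0)$ satisfies $J(p)F(p)=0$ and is a phantom point.

### 4.1. Genericity is needed.

Take $M=1$, $t\le1/2$, $\delta_{\max}=3/2$, and $\eta_k=0$. Let the first trial step be the full Newton step. From $(5/2,0)$, this step has length about $1.02$, ends near $(1.48,0)$, and has $ared/pred>0.57$. The second equation is linear. Hence, from every starting point near $(5/2,0)$, the step is accepted and ends on the segment $0<\xi<\sqrt3$, $\zeta=0$.

On this segment every Krylov subspace is the $\xi$-axis. Also, $G(\xi,0)<8$ holds only for $0<\xi<\sqrt3$ and for $\xi<-\sqrt3$. The gap between these sets exceeds $\delta_{\max}$, so the iterates remain in a compact part of the segment. Its only Krylov-stationary point is $p$.

By Theorem 2.1, the iterates converge to $p$, unless they land on it and the method breaks down. Yet $g(p)=(0,24)^T$. Thus the condition-number hypothesis cannot simply be deleted for every $F$, even if a null set of starting points is ignored.

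### 4.2. Small forcing terms are needed.

Fix any $\eta\in(0,1)$, and take $M=1$. Use Rule C with $t\le1/2$, $\theta=1/4$, and $\delta_{\min}=\delta_{\max}=\rho$, where $\rho$ is small. We show that *every* map $\tilde F$ sufficiently $C^2$-close to (4.1) near $p$ has a run with $\eta_k=\eta$ and $m_k=1$ that converges to a phantom point. By Theorem 3.1, these maps include regular ones.

The derivative of $x\mapsto J(x)F(x)$ at $p$ is upper triangular with diagonal $(36,1)$. So $\tilde J\tilde F$ has a zero $x_*$ near $p$, and $x_*$ is a phantom point of $\tilde F$.

Put $e(x)=\tilde F(x)/\|\tilde F(x)\|$ and $\sigma_k=\rho\,4^{-k-k_0}$. For large $k_0$, the contraction principle in the space of bounded sequences gives a solution near $x_*$ of

$$x_k=x_*-\sum_{j\ge k}\sigma_je(x_j).$$

This sequence satisfies

$$x_{k+1}=x_k+\sigma_ke(x_k),\qquad x_k-x_*=-\tfrac43\sigma_ke(x_*)+O(\sigma_k^2).$$

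Let $o(1)$ denote quantities that become small, uniformly in $k$, as $\rho$, $1/k_0$, and the perturbation tend to zero. Since $\|F(p)\|=6$,

$$\tilde J(x_k)e(x_k)=-8\sigma_k\,(e(x_k)+o(1)).$$

So one GMRES iteration meets the tolerance $\eta$, and $\Gamma_k$ is a segment in the direction $e(x_k)$ that is longer than $\rho$. Near $p$, the second derivative of $\|\tilde F\|$ in that direction is $6+o(1)$. A step of length $\sigma\le\rho$ therefore has

$$pred=8\sigma_k\sigma(1+o(1)),\qquad ared=8\sigma_k\sigma(1+o(1))-3\sigma^2(1+o(1)).$$

Lengths $\sigma\ge4\sigma_k$ are rejected, while $\sigma=\sigma_k$ gives $ared/pred=5/8+o(1)$ and is accepted. Hence $\{x_k\}$ is a run, and it converges to $x_*$.

### 4.3. Comparison with backtracking.

Consider inexact Newton backtracking [9], with steps $s_k=\lambda_ks_k^{\rm IN}$, $0<\lambda_k\le1$, that satisfy

$$ared_k(s_k)\ge t\lambda_k(1-\eta_k)\|F_k\|.\tag{4.2}$$

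Its failure at singular Jacobians is classical [15], [6]. The next result shows that neither genericity nor the choice of forcing terms repairs it.

**PROPOSITION 4.1.** *Let $M\ge32/(t(1-\eta_{\max}))$. There are $\rho,\varepsilon>0$ with the following property. Let $N$ be the ball of radius $2\rho$ about $p$, let $\|\tilde F-F\|_{C^2(N)}\le\varepsilon$, and let $\|x_0-p\|\le\varepsilon$. Then $N$ contains no stationary point of $\|\tilde F\|$, and every backtracking sequence for $\tilde F$ with $\eta_k\le\eta_{\max}$ and step lengths at most $\rho$ remains in $N$.*

*Proof.* At $p$, the gradient of $f$ is nonzero and its Hessian is positive definite. Choose $\rho\le1/4$ so that both properties hold uniformly on $N$ for all small perturbations.

Suppose that $x_0,\dots,x_{k-1}$ are within $\rho$ of $p$, so that $x_k\in N$. Each step so far decreases a strongly convex function. Hence $\|s_j\|^2\le C\|\tilde J_js_j\|$, with $C$ independent of $\varepsilon$. The second component of $F$ is linear. For small $\varepsilon$, step $j$ therefore changes the second component of $\tilde F$ by at most

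$$2\|\tilde J_js_j\|\le4\lambda_j\|\tilde F(x_j)\|\le\frac M8\,ared_j(s_j),$$

where we used (1.2) and (4.2). Put $D=\|\tilde F(x_0)\|-\|\tilde F(x_k)\|$ and $x_k=(\xi_k,\zeta_k)$. Summing gives $|\zeta_k|\le D/8+O(\varepsilon)$.

On $N$,

$$G-G(p)=(\xi-1)^2(\xi+2)+3\xi\zeta^2+4\zeta\ge2(\xi-1)^2-4|\zeta|.$$

Also, $G(x_k)\le G(p)-D+O(\varepsilon)$. Combining these inequalities yields

$$D+2(\xi_k-1)^2\le D/2+O(\varepsilon).$$

Thus $\|x_k-p\|=O(\sqrt\varepsilon)$, uniformly in $k$. For small $\varepsilon$ this is less than $\rho$, which completes the induction. □

Rescaling the variables accommodates any prescribed maximum step length.

For comparison, let $\Omega$ be a closed ball containing the $\rho$-neighborhood of $\{x:\|F(x)\|\le\|F(p)\|+1\}$. If $\tilde F$ is sufficiently $C^2$-close to $F$ on $\Omega$, its stationary points there are roots. Moreover, descent iterations that start near $p$ with steps of length at most $\rho$ stay in $\Omega$. If $\tilde F$ is also regular, Corollary 3.3 shows that every such dogleg run with Rule C and forcing terms (3.2) converges to a root. So on these problems backtracking is trapped, while the dogleg method succeeds using only forward products.

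## 5. Concluding summary.

For every $C^1$ system, the limit points of the transpose-free dogleg method satisfy the $n$ equations (2.2), however small the Krylov subspaces are. For almost every smooth system, bounded runs converge. With the adaptive forcing terms (3.2), their limits are stationary, always under Rule C and almost surely under randomized Rule D. The limit is then a root unless the method eventually uses all $n$ Krylov vectors at every step. Generically, therefore, the guarantee that distinguishes dogleg methods from backtracking needs neither transposed products nor a condition-number bound.

The results concern unrestarted GMRES in exact arithmetic. They give no bound on the work, and a structured problem such as (4.1) need not be regular. For the method without the extra vector of Corollary 3.4, two questions remain open. One is whether Rule D needs randomization when $\theta$ is held fixed. The other is whether, for large forcing terms and generic $F$, the failure in section 4.2 is always confined to a null set of starting points.
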